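# Approximately Optimal Counterfactuals for Monotonic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation is a set of features whose change alters a prediction. For a black-box monotonic classifier with $d$ features and sensitivity $S$, a subset-minimal counterfactual takes $O(S\log d)$ queries, whereas an optimal one can take exponentially many. This paper determines the trade-off between queries and approximation ratio. Up to factors of $\mathrm{poly}(S)\log d$, ratio $\alpha$ takes $2^{\Theta(S/\alpha)}$ queries for sparsity and for additive feature costs. The best ratio attainable with polynomially many queries is therefore $\Theta(S/\log S)$. If the sparsest counterfactual has size $\Delta<S/\alpha$, the complexity is $(1+S/(\alpha\Delta))^{\Theta(\Delta)}$. Subadditive costs are strictly harder: they take $\alpha^{(1+o(1))S/\alpha}$ queries as $\alpha\to\infty$ with $S\ge\alpha^2$. The algorithms are deterministic, and the lower bounds allow randomization.

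## 1 Introduction

Counterfactual explanations tell the subject of an automated decision what would have to change for the decision to be different (Wachter et al., 2018). Changes take effort, so one looks for a counterfactual of least cost. The cost may be the number of features changed, a sum of feature weights (Ustun et al., 2019), or the number of actions needed when one action affects several features.

For monotonic classifiers, such explanations can be found from queries alone. A subset-minimal one takes linearly many queries in the number $d$ of features (Marques-Silva et al., 2021). Binary search lowers this to $O(S\log d)$, where $S$ is the sensitivity of the classifier (Gupta & Manoj, 2023). However, a subset-minimal counterfactual can be $S$ times larger than the sparsest one. Blanc et al. (2022) find a sparsest counterfactual, of size $\Delta$, with $S^{O(\Delta)}\log d$ queries, and show that exponential dependence on $\Delta$ cannot be avoided.

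These results leave open how many queries are needed when a ratio $\alpha$ between $1$ and $S$ is acceptable. Approximate exhaustive search uses $2^{O(d/\alpha)}\mathrm{poly}(d)$ queries (Esmer et al., 2023; 2024). This does not answer the question, because even the number of relevant features can be exponential in $S$ (Wegener, 1985).

This paper answers it for three kinds of cost. First, it gives one deterministic algorithm that handles every monotone subadditive cost. Second, it derives better bounds for sparsity and for additive costs. Third, it proves lower bounds that match up to a constant factor in the exponent, and up to a factor $1+o(1)$ in the exponent for subadditive costs. The table omits factors of $\mathrm{poly}(S)\log d$.

| Cost | Upper bound | Lower bound | Range |
|---|---|---|---|
| Sparsity, optimum $\Delta$ | $\big(e(1+\frac{S}{\alpha\Delta})\big)^{\Delta}$ | $\big(1+\frac{S}{\alpha\Delta}\big)^{\Delta}$ | $\alpha\Delta<S$ |
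| Additive | $4^{S/(\alpha-1)}$ | $2^{S/\alpha}$ | $2\le\alpha<S$ |
| Subadditive | $(e(\alpha+1))^{S/\alpha}$ | $\alpha^{(1-o(1))S/\alpha}$ | $\alpha\to\infty$, $S\ge\alpha^2$ |

The same bounds hold for abductive explanations, also called certificates.

Section 2 fixes the model. Section 3 presents the algorithms and the lower bounds, and relates them to earlier work. Section 4 discusses the remaining gaps.

## 2 Preliminaries

**Monotonic classifiers.** Let $F=\{1,\dots,d\}$ be the set of features, with $d\ge2$. Each feature has a totally ordered domain with a least and a greatest value, and the classes are totally ordered. A classifier $\kappa$ is monotonic if $\mathbf a\le\mathbf b$ implies $\kappa(\mathbf a)\le\kappa(\mathbf b)$. We fix a non-constant monotonic $\kappa$ and an instance $\mathbf v$.

**Solutions and blockers.** For $X\subseteq F$, let $g(X)=1$ if some change to the features in $X$ alters the prediction at $\mathbf v$, and let $g(X)=0$ otherwise. The predicate $g$ is monotone, with $g(\emptyset)=0$ and $g(F)=1$.

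Two classifier calls evaluate $g(X)$ (Marques-Silva et al., 2021). Set all features of $X$ first to their least values and then to their greatest values. Every other modification of $X$ lies between these two points, so $g(X)=1$ exactly when the two predictions differ. In that case one of the two points is a counterfactual. A *query* is an evaluation of $g$. Only queries are counted.

For any monotone predicate $g$, call $X$ a *solution* if $g(X)=1$. Call $B$ a *blocker* if it is a minimal solution of the dual predicate
$$g^*(B)=1-g(F\setminus B).$$
Every solution meets every blocker, and every non-solution is disjoint from some blocker. For the predicate above, the minimal solutions are the contrastive explanations of $\mathbf v$, and the blockers are its abductive explanations (Ignatiev et al., 2020). Exchanging $g$ and $g^*$ transfers every result below from one kind of explanation to the other.

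**Sensitivity.** The algorithms are given an integer $S$ that bounds the size of every minimal solution and every blocker.

For Boolean $\kappa$, one can take $S$ to be the sensitivity, which is the largest number of single-bit flips that change the prediction at any one point. To see this, suppose by symmetry that $\kappa(\mathbf v)=0$. Raising the features of a minimal solution gives a point that is sensitive to all of them. Raising all features outside a blocker gives a point that is sensitive to the whole blocker.

The lower bounds use Boolean classifiers with $\mathbf v=\mathbf 0$, so that $\kappa$ and $g$ coincide. Here the converse also holds. The sensitive features of a true point belong to every minimal solution that it contains. Those of a false point belong to every blocker that it avoids. Hence these classifiers have sensitivity at most $S$.

**Costs.** A *subadditive cost* is a known function $c:2^F\to\mathbb R_{\ge0}$ such that $c(\emptyset)=0$ and
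$$c(X)\le c(X\cup Y)\le c(X)+c(Y)\qquad\text{for all }X,Y.$$
It is *additive* if $c(X)=\sum_{i\in X}w_i$. *Sparsity* is the cost $c(X)=|X|$. Let $\mathrm{OPT}$ be the least cost of a solution. For an integer $\alpha\ge1$, a solution is *$\alpha$-approximate* if its cost is at most $\alpha\,\mathrm{OPT}$.

**Example 1 (Running example).** A loan application has five Boolean features. It is approved if feature 5, a guarantor, is present, or if any three features are present. Let $\mathbf v=\mathbf 0$. The minimal solutions are $\{5\}$ and the three-element subsets of $\{1,2,3,4\}$. Each blocker consists of feature 5 and two other features. Thus $S=3$, and a subset-minimal counterfactual can be three times larger than the sparsest one.

**Shrinking.** The following procedure $\mathsf{shrink}(h,Y)$ is standard; see Gupta & Manoj (2023). Its input is a monotone predicate $h$ and an ordered solution $Y$. It starts with $P=\emptyset$. While $h(P)=0$, it finds by binary search the shortest prefix $Y'$ of $Y$ with $h(P\cup Y')=1$. It moves the last element of $Y'$ into $P$, and replaces $Y$ by the rest of $Y'$.

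Deleting any element from the final $P$ leaves a subset of a set already found to be a non-solution. So $P$ is a minimal solution, and it is found with $O((|P|+1)\log d)$ queries. In particular, if $g(X)=0$, then $\mathsf{shrink}(g^*,F\setminus X)$ returns a blocker disjoint from $X$ with $O(S\log d)$ queries.

**Set pairs.** We use the following theorem of Bollobás (1965). Let $(X_i,B_i)$, $1\le i\le M$, be pairs of sets with $|X_i|\le a$ and $|B_i|\le b$. If $X_i\cap B_j=\emptyset$ holds exactly when $i=j$, then $M\le\binom{a+b}{b}$.

## 3 Approximating Optimal Counterfactuals

Section 3.1 describes the main algorithm. Section 3.2 specializes it to sparsity and to additive costs, and Section 3.3 gives the lower bounds.

### 3.1 Finding One Approximate Counterfactual

The algorithm keeps a family of candidates for the optimal solution. Testing a single candidate may rule out nothing else. Approximation allows the algorithm to test a union of $t$ candidates instead. The union can be chosen so that any blocker disjoint from it rules out many candidates.

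For integers $t\ge1$ and $0\le r\le S$, put
$$R=R(r,t)=\binom{S+tr}{S}^{1/t}.$$

**Proposition 1.** *Let $\mu$ be a distribution on subsets of $F$ of size at most $r$. There is a union $X$ of $t$ members of its support, not necessarily distinct, such that every $B\subseteq F\setminus X$ with $|B|\le S$ satisfies*
$$\Pr_{E\sim\mu}[E\cap B=\emptyset]\ge 1/R.$$

*Proof.* Call $B$ *weak* if $|B|\le S$ and $\Pr[E\cap B=\emptyset]<1/R$. Suppose that every union of $t$ members of the support is disjoint from some weak set. Choose an inclusion-minimal family $B_1,\dots,B_M$ of weak sets such that every such union is disjoint from one of them.

By minimality, for each $i$ there is a union $X_i$ that is disjoint from $B_i$ and meets every other $B_j$. Since $|X_i|\le tr$, Bollobás's theorem gives $M\le R^t$.

Now draw $t$ independent sets from $\mu$. Their union is always disjoint from some $B_i$, so
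$$1\le\sum_{i=1}^M\Pr[E\cap B_i=\emptyset]^t<MR^{-t}\le1,$$
a contradiction. ∎

Put $\epsilon=1/(4SR)$. The *mass* of a set $E$ is $\epsilon^{|E|}$, and the mass of a family is the sum of the masses of its members.

**Algorithm 1: $\mathsf{approx}(g,c,r,t)$**

1. Set $\mathcal H\gets\emptyset$ and $P\gets F$.
2. Let $W$ be the union of the sets in $\mathcal H$, and let
$$\mathcal V=\{E\subseteq W:\ |E|\le r,\ \ E\text{ meets every }B\in\mathcal H,\ \ t\,c(E)<c(P)\}.$$
3. If $\mathcal V=\emptyset$, return $P$.
4. Let $\gamma$ be the least number such that $\mathcal V_\gamma=\{E\in\mathcal V:c(E)\le\gamma\}$ has at least half the mass of $\mathcal V$.
5. Obtain $X$ from Proposition 1, using the distribution on $\mathcal V_\gamma$ proportional to mass.
6. If $g(X)=1$, set $P\gets X$. Otherwise add $\mathsf{shrink}(g^*,F\setminus X)$ to $\mathcal H$.
7. Go to line 2.

The analysis assumes only that $g$ is monotone, that $g(F)=1$, and that blockers have size at most $S$. Throughout the run, $P$ is a solution and $\mathcal H$ consists of blockers.

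**Correctness.** Let $E^*$ be any solution of size at most $r$. Then $E^*\cap W$ meets every member of $\mathcal H$. At termination it is not in $\mathcal V$, so
$$c(P)\le t\,c(E^*\cap W)\le t\,c(E^*).$$

**Complexity.** Let $Z$ and $Z'$ be the masses of $\mathcal V$ before and after an iteration.

Suppose first that $g(X)=1$. The number $\gamma$ is the cost of a member of $\mathcal V$, so subadditivity gives $c(X)\le t\gamma<c(P)$. After the update, every candidate is an old candidate of cost less than $\gamma$. The choice of $\gamma$ gives $Z'<Z/2$.

Suppose next that $g(X)=0$, and let $B$ be the new blocker. Write a new candidate as $E\cup D$, where $E\subseteq W$ and $D\subseteq B\setminus W$, for the old value of $W$. The old blockers lie in $W$ and $c$ is monotone, so $E$ is an old candidate. The sets $E\cup D$ of this form have total mass at most $Z(1+\epsilon)^S$.

Those with $D=\emptyset$ and $E\cap B=\emptyset$ are not new candidates. By Proposition 1, they have mass at least $Z/(2R)$. Since $(1+\epsilon)^S\le e^{1/(4R)}\le1+1/(3R)$, we obtain
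$$Z'\le Z\Big(1+\frac1{3R}-\frac1{2R}\Big)=Z\Big(1-\frac1{6R}\Big).$$

Initially $Z\le1$, and $Z\ge\epsilon^r$ as long as $\mathcal V$ is non-empty. Hence line 6 is executed at most $1+6Rr\ln(4SR)$ times, and each execution takes $O(S\log d)$ queries. Finally, $R\le2^{(S+tr)/t}\le4^S$, so $\ln(4SR)=O(S)$. This proves the following.

**Proposition 2.** *Algorithm 1 makes $O(R(r,t)\,S^3\log d)$ queries. It returns a solution $P$ such that $c(P)\le t\,c(E^*)$ for every solution $E^*$ with $|E^*|\le r$.*

Some optimal solution is minimal, and so has size at most $S$. Taking $r=S$ and $t=\alpha$, and using $\binom{(\alpha+1)S}{S}\le(e(\alpha+1))^S$, yields the general upper bound.

**Theorem 1.** *For every subadditive cost, an $\alpha$-approximate counterfactual can be found deterministically with $O\big((e(\alpha+1))^{S/\alpha}S^3\log d\big)$ queries.*

A final call to $\mathsf{shrink}$ makes the output subset-minimal without raising its cost.

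**Example 2.** Run Algorithm 1 on Example 1 with the sparsity cost, $r=1$ and $t=2$. Here $R=\sqrt{10}$. One possible execution is shown below.

| Iteration | $\mathcal V$ | $X$ | $g(X)$ | Update |
|---|---|---|---|---|
| 1 | $\{\emptyset\}$ | $\emptyset$ | 0 | add blocker $\{1,2,5\}$ |
| 2 | $\{\{1\},\{2\},\{5\}\}$ | $\{1,2\}$ | 0 | add blocker $\{3,4,5\}$ |
| 3 | $\{\{5\}\}$ | $\{5\}$ | 1 | $P\gets\{5\}$ |

No candidate then remains, and the algorithm returns $\{5\}$.

### 3.2 Sparse and Weighted Counterfactuals

The factor $\log\alpha$ in the exponent of Theorem 1 comes from unions with as many as $\alpha S$ features. For additive costs, it is enough to apply Proposition 1 to unions with fewer than $S$ features.

**Sparsity.** Let $\Delta$ be the size of a smallest solution. It need not be known. Consider $r=1,2,\dots$ in turn:

- If $\alpha r\ge S$, return $\mathsf{shrink}(g,F)$.
- Otherwise run $\mathsf{approx}(g,|\cdot|,r,\alpha)$, and return its output if that has size at most $\alpha r$.

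By Proposition 2, this stops at some $r\le\Delta$. In both cases the output has size at most $\alpha r\le\alpha\Delta$. There are at most $S$ calls to Algorithm 1, and each has $\alpha r<S$. Hence each call satisfies
$$R(r,\alpha)\le4^{S/\alpha}\qquad\text{and}\qquad R(r,\alpha)\le\binom{S+\alpha\Delta}{\alpha\Delta}^{1/\alpha}\le\Big(e\Big(1+\frac S{\alpha\Delta}\Big)\Big)^{\Delta}.$$

**Theorem 2.** *A counterfactual of size at most $\alpha\Delta$ can be found deterministically with*
$$O\Big(\min\Big\{4^{S/\alpha},\ \big(e(1+S/(\alpha\Delta))\big)^\Delta\Big\}\,S^4\log d\Big)$$
*queries.*

**Additive costs.** Let $\alpha\ge2$, and put $t=\alpha-1$ and $r=\lceil S/t\rceil$. An optimal solution may now have $S$ features, but only its $r-1$ heaviest ones have to be searched for.

First find, by binary search, the least weight $\theta$ such that $\{i:w_i\le\theta\}$ is a solution. Every solution contains a feature of weight at least $\theta$. Some minimal solution uses only weights at most $\theta$. Therefore
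$$\theta\le\mathrm{OPT}\le S\theta.$$

For each $u=j\theta/S$ with $j\in\{0,\dots,S^2\}$, define
$$L_u=\{i:w_i\le u\},\qquad g_u(X)=g(X\cup L_u),\qquad c_u(X)=\sum_{i\in X}\max(w_i-u,0).$$
The blockers of $g_u$ are the blockers of $g$ that avoid $L_u$, so Proposition 2 applies to $g_u$. Compute
$$X_u=\mathsf{approx}(g_u,c_u,r-1,t),\qquad Y_u=\mathsf{shrink}(g,X_u\cup L_u),$$
and return the cheapest $Y_u$. Since $|Y_u|\le S$ and $c_u(L_u)=0$, we have
$$c(Y_u)\le c_u(X_u)+Su.$$

Let $E^*$ be an optimal solution. Let $u^*$ be the $r$-th largest weight in $E^*$, or $0$ if $|E^*|<r$. As $u^*\le S\theta$, one of the values tried satisfies $u^*\le u\le u^*+\theta/S$. For this $u$, the set $E^*\setminus L_u$ is a solution of $g_u$ with at most $r-1$ features, and
$$c_u(E^*\setminus L_u)\le\mathrm{OPT}-ru^*.$$
By Proposition 2 and $tr\ge S$,
$$c(Y_u)\le t(\mathrm{OPT}-ru^*)+Su^*+\theta\le t\,\mathrm{OPT}+\theta\le\alpha\,\mathrm{OPT}.$$
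Moreover $t(r-1)<S$, so $R(r-1,t)\le4^{S/t}$ in each of the $S^2+1$ calls.

**Theorem 3.** *For every additive cost and every $\alpha\ge2$, an $\alpha$-approximate counterfactual can be found deterministically with $O(4^{S/(\alpha-1)}S^5\log d)$ queries.*

### 3.3 Lower Bounds

The lower bounds concern randomized algorithms that succeed with probability at least $2/3$ on every admissible classifier. Both hide one cheap solution in a predicate whose other solutions are expensive.

**Proposition 3.** *Let $g_0$ be a monotone predicate, let $c$ be a cost, and let $E$ be a random non-empty set. Define $g_E(X)=1$ if $g_0(X)=1$ or $E\subseteq X$. Suppose that:*

1. *$\Pr[E\subseteq X]\le\eta$ whenever $g_0(X)=0$;*
2. *every solution of $g_0$ costs more than $\alpha\,c(E)$, for every possible $E$.*

*Then finding an $\alpha$-approximate solution of $g_E$ takes at least $2/(3\eta)-1$ queries.*

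*Proof.* Take an algorithm with query bound $Q$ and fix its random bits. Run it with answers from $g_0$, stopping it if it exceeds $Q$ queries. Its queries and its output form a list of at most $Q+1$ sets. The probability that some non-solution of $g_0$ on this list contains $E$ is at most $(Q+1)\eta$.

If this does not happen, the run on $g_E$ is identical. Its output is then either not a solution of $g_E$, or a solution of $g_0$, which is too expensive. Averaging over the random bits gives $(Q+1)\eta\ge2/3$. ∎

**Sparsity and additive costs.** Let $\Delta\ge1$ and $k=\alpha\Delta<S$. Use $S+k$ relevant features. Let $g_0(X)=1$ if $X$ contains more than $k$ of them, and let $E$ be a uniformly random set of $\Delta$ of them.

The minimal solutions of $g_E$ have size $\Delta$ or $k+1\le S$. A non-solution with fewer than $k$ relevant features can be enlarged, since at most one additional feature completes $E$. Hence every blocker has size $S$. Proposition 3 applies with
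$$\eta=\binom{k}{\Delta}\Big/\binom{S+k}{\Delta}\le(1+S/k)^{-\Delta}.$$

**Theorem 4.** *Let $\alpha\Delta<S$ and $d\ge2S$. For monotonic Boolean classifiers with sensitivity at most $S$ and optimum $\Delta$, finding a counterfactual of size at most $\alpha\Delta$ takes at least*
$$\tfrac23\big(1+S/(\alpha\Delta)\big)^\Delta-1$$
*queries. The worst case over $\Delta$ takes at least $\frac23\,2^{\lfloor(S-1)/\alpha\rfloor}-1$ queries.*

Theorems 2 and 3, together with Theorem 4 for $d=2S$, locate the polynomial regime.

**Corollary 1.** *For sparsity and for additive costs, ratio $\alpha=\alpha(S)$ is attainable with $\mathrm{poly}(S,\log d)$ queries if and only if $\alpha=\Omega(S/\log S)$.*

**Subadditive costs.** The factor $\log\alpha$ that was removed in Section 3.2 cannot be removed in general. Even the leading constant in the exponent of Theorem 1 is optimal.

**Theorem 5.** *For every $\delta>0$ there is $\alpha_0$ with the following property. If $\alpha\ge\alpha_0$, $S\ge\alpha^2$ and $d\ge S^2$, then there is a subadditive cost for which finding an $\alpha$-approximate counterfactual of a monotonic Boolean classifier of sensitivity at most $S$ takes at least $\alpha^{(1-\delta)S/\alpha}$ queries.*

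The appendix contains the construction and its analysis.

### 3.4 Related Work

The query model and the parameters $S$ and $\Delta$ are those of Blanc et al. (2022), whose algorithm is exact. Esmer et al. (2023; 2024) study approximation with membership queries as a function of $d$. Hiding a small set below a threshold, as in Theorem 4, is a standard argument in this literature. Theorems 2 and 3 show that the resulting bound has the right exponent, up to a constant factor, however many features are relevant.

Randomized branching for bounded-size hitting set (Kulik & Shachnai, 2020) can also be run with an oracle. Its basic version repeatedly adds a random element of a violated blocker, and the usual analysis calls for about $S^\Delta/\binom{\alpha\Delta}{\Delta}$ trials. Theorem 2 saves a factor of $\Delta^{(1-o(1))\Delta}$ in the exponential term.

Ezra et al. (2026) find a minimum-weight solution with a number of queries polynomial in the number of minimal solutions. That number can be $S^S$ here, as for a conjunction of $S$ disjoint clauses of size $S$. Artelt et al. (2026) prove computational inapproximability for counterfactuals of explicitly given models.

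Alternating between candidate solutions and violated blockers is the implicit hitting set method (Chandrasekaran et al., 2011), applied to explanations by Ignatiev et al. (2019). Bucić et al. (2021) use the set-pair inequality to bound the cover number of a hypergraph whose small subfamilies have small covers. Proposition 1 should be regarded as a distributional form of their argument. The potential $Z$ follows the halving algorithm (Littlestone, 1988), and subtracting a guessed threshold from the weights follows Bertsimas & Sim (2003). The contributions of this paper are the query bounds of Theorems 1–3 and the lower bound of Theorem 5.

## 4 Conclusions & Discussion

For a monotonic classifier, accepting ratio $\alpha$ divides the exponent of the query complexity by $\Theta(\alpha)$ under additive costs. Under subadditive costs, with $2\le\alpha\le\sqrt S$, it divides the exponent by only $\Theta(\alpha/\log\alpha)$. In both cases the exponent depends on the sensitivity and not on the number of features.

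Two quantitative gaps remain. For sparsity, the worst-case bounds are $2^{S/\alpha}$ and $4^{S/\alpha}$, so the base for large $\alpha$ is not determined. For subadditive costs, Theorem 5 does not cover $\alpha>\sqrt S$.

The results concern queries only. Algorithm 1 chooses each query by exhaustive search over subsets of $W$, whose size is bounded by a function of $S$. Whether its running time can match its query bound is open.

## References

- Artelt, A., Olsen, M., and Tierney, K. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455, 2026.
- Bertsimas, D. and Sim, M. Robust discrete optimization and network flows. *Mathematical Programming*, 2003.
- Blanc, G., Koch, C., Lange, J., and Tan, L.-Y. A query-optimal algorithm for finding counterfactuals. *ICML*, 2022.
- Bollobás, B. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1965.
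- Bucić, M., Korándi, D., and Sudakov, B. Covering graphs by monochromatic trees and Helly-type results for hypergraphs. *Combinatorica*, 2021.
- Chandrasekaran, K., Karp, R., Moreno-Centeno, E., and Vempala, S. Algorithms for implicit hitting set problems. *SODA*, 2011.
- Esmer, B. C., Kulik, A., Marx, D., Neuen, D., and Sharma, R. Approximate monotone local search for weighted problems. *IPEC*, 2023.
- Esmer, B. C., Kulik, A., Marx, D., Neuen, D., and Sharma, R. Optimally repurposing existing algorithms to obtain exponential-time approximations. *SODA*, 2024.
- Ezra, T., Feldman, M., Molina, M., and Schlesinger, M. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.
- Gupta, M. and Manoj, N. S. An optimal algorithm for certifying monotone functions. *SOSA*, 2023.
- Ignatiev, A., Narodytska, N., and Marques-Silva, J. Abduction-based explanations for machine learning models. *AAAI*, 2019.
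- Ignatiev, A., Narodytska, N., Asher, N., and Marques-Silva, J. From contrastive to abductive explanations and back again. *AIxIA*, 2020.
- Kulik, A. and Shachnai, H. Analysis of two-variable recurrence relations with application to parameterized approximations. *FOCS*, 2020.
- Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- Marques-Silva, J., Gerspacher, T., Cooper, M., Ignatiev, A., and Narodytska, N. Explanations for monotonic classifiers. *ICML*, 2021.
- Ustun, B., Spangher, A., and Liu, Y. Actionable recourse in linear classification. *Conference on Fairness, Accountability, and Transparency*, 2019.
- Wachter, S., Mittelstadt, B., and Russell, C. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. *Harvard Journal of Law & Technology*, 2018.
- Wegener, I. The critical complexity of all (monotone) Boolean functions and monotone graph properties. *Information and Control*, 1985.

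## A Appendix

**Theorem 5 (restated).** *For every $\delta>0$, all sufficiently large $\alpha$, all $S\ge\alpha^2$ and all $d\ge S^2$, some subadditive cost makes $\alpha$-approximation require at least $\alpha^{(1-\delta)S/\alpha}$ queries on monotonic Boolean classifiers of sensitivity at most $S$.*

*Proof.* Fix $\beta\in(0,1/10]$, to be chosen at the end. All asymptotic statements are for $\alpha\to\infty$ with $\beta$ fixed. Put
$$q=\frac{(1-\beta)\ln\alpha}{\alpha},\qquad s=\lceil1/q\rceil,\qquad M=\lceil\alpha/\beta\rceil,\qquad N=\lceil\alpha^{2-\beta/2}\rceil,\qquad\rho=e^{\beta-1}+\beta.$$
Then $N\le\alpha^2\le S$ and $\rho<1$.

**A set system.** We claim that, for large $\alpha$, there are sets $A_1,\dots,A_M\subseteq[N]$ with two properties.

- **(a)** $1\le|A_j|\le s$ for every $j$.
- **(b)** Let $J,U\subseteq[M]$ be disjoint, with $|J|=\alpha$ and $|U|\ge M/3$. Then some point lies in no $A_j$ with $j\in J$, and in at least $(1-\beta)q|U|$ of the $A_j$ with $j\in U$.

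Put each point into each set independently with probability $q$. We have $qN=\Theta(\alpha^{1-\beta/2}\ln\alpha)=o(s)$. By the Chernoff bound, all the sizes lie between $qN/2$ and $2qN$, except with probability at most $2Me^{-qN/8}=o(1)$. This gives (a).

For (b), fix $J$, $U$ and a point. Since $\alpha q^2\to0$, the first requirement holds with probability
$$(1-q)^\alpha\ge\alpha^{\beta-1}/2.$$
The second requirement is independent of the first. By Chebyshev's inequality, it fails with probability at most
$$\frac1{\beta^2q|U|}\le\frac{3}{\beta(1-\beta)\ln\alpha}\le\frac12.$$
Different points are independent, so the probability that no point works is at most
$$\exp(-N\alpha^{\beta-1}/4)\le\exp(-\alpha^{1+\beta/2}/4).$$
There are at most $3^M=\exp(O(\alpha))$ pairs $(J,U)$, and a union bound proves the claim. Fix such a set system.

**Blocking any $\alpha$ sets.** For each $J\subseteq[M]$ of size $\alpha$, build a set $B_J$ as follows. Start with $B_J=\emptyset$ and $U=[M]\setminus J$. For at most $s$ steps, and while $|U|\ge M/3$, add to $B_J$ a point given by (b), and delete from $U$ the indices of the sets that contain it.

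Each step multiplies $|U|$ by at most $1-(1-\beta)q$. Since $qs\ge1$, at the end
$$|U|\le\max\{M/3,\ e^{\beta-1}M\}=e^{\beta-1}M.$$
Also $|J|\le\beta M$. Therefore $|B_J|\le s$, the set $B_J$ avoids $\bigcup_{j\in J}A_j$, and $B_J$ is disjoint from at most $\rho M$ of the sets $A_1,\dots,A_M$. In particular, $B_J$ is non-empty.

**The classifiers.** Take $b=\lfloor(S-1)/s\rfloor$ disjoint copies of $[N]$, called blocks. They use $bN\le S^2\le d$ features, and the other features are irrelevant. Let $g_0(X)=1$ if, in some block, $X$ meets the copy of every $B_J$.

To draw $E$, choose an index $j\in[M]$ uniformly and independently in each block, and take the union of the corresponding copies of $A_j$. By (a), $1\le|E|\le bs<S$.

A minimal solution of $g_E$ is either $E$ or a subset of one block, so it has size at most $S$. The complement of a non-solution of $g_E$ contains one set $B_J$ from each block, and one element of $E$. Excluding just these features already forces $g_E=0$. So every blocker has size at most $bs+1\le S$. By Section 2, $g_E$ has sensitivity at most $S$.

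If $g_0(X)=0$, then in every block $X$ avoids some $B_J$. For $E\subseteq X$ to hold, the set chosen in each block must be disjoint from that $B_J$. The choices are independent, so condition 1 of Proposition 3 holds with $\eta=\rho^b$.

**The cost.** In each block, give every $A_j$ price $1$, and also allow singletons at price $\alpha+1$. Let $c_i(X)$ be the least total price of a cover of the part of $X$ in block $i$. Define
$$c(X)=\max_{1\le i\le b}c_i(X).$$
Each $c_i$ is monotone and subadditive, and hence so is $c$. This cost does not depend on $E$, and $c(E)=1$.

If $c(X)\le\alpha$, then in every block $X$ is covered by $\alpha$ of the sets $A_j$. It therefore avoids the corresponding $B_J$, and $g_0(X)=0$. This is condition 2 of Proposition 3.

**The bound.** Proposition 3 shows that at least $\frac23\rho^{-b}-1$ queries are necessary. Because $S\ge\alpha^2$,
$$b=(1-o(1))\,qS=(1-\beta-o(1))\,\frac{S\ln\alpha}{\alpha},$$
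uniformly in $S$. Moreover, $\ln(1/\rho)\to1$ as $\beta\to0$. Choose $\beta$ so that $(1-\beta)\ln(1/\rho)>1-\delta/2$. For all sufficiently large $\alpha$, the number of queries is then at least $\alpha^{(1-\delta)S/\alpha}$. ∎
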